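# Lower Bounds for the Augmented Lagrangian Method on OSCAR and SLOPE Models with Block Diagonal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The semismooth Newton-based augmented Lagrangian method for the OSCAR and SLOPE models converges linearly, at a rate governed by an error bound modulus. We study this modulus on block diagonal designs with finitely many types of blocks, where the LASSO modulus is bounded independently of the number $n$ of features.

Our first result is a trichotomy. Let the design consist of $\lfloor cn\rfloor$ copies of a block with pairwise linearly independent columns, for a small constant $c$, together with an identity block. Let the weights satisfy a spreading condition, which holds for the Benjamini–Hochberg weights and for OSCAR with $w_1/w_2=o(n)$. The worst-case modulus is then $O(1)$ if the block is injective, $\Theta(n^2)$ if its null space is nonzero and spanned by disjointly supported sign vectors, and $2^{\Omega(n)}$ in every other case. The last order is tight for rational blocks.

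We then give an explicit design and a dense signal for which the OSCAR modulus remains exponential with high probability under Gaussian noise. There the method, run with prescribed penalty parameters, is likely to stay far from the solution until their sum is exponential in $n$. Finally, OSCAR on copies of a single $4\times6$ block is as hard to solve to high accuracy as general linear systems with box constraints.

**Keywords:** OSCAR, SLOPE, Error Bound, Augmented Lagrangian Method, Lower Bound

## 1. Introduction

Sorted $\ell_1$ penalties select features and also merge them into groups with a common coefficient magnitude. For a design matrix $A\in\mathbb R^{m\times n}$ and a response $b\in\mathbb R^m$, the SLOPE model of Bogdan et al. (2015) is

$$
\min_{x\in\mathbb R^n}\ f_b(x):=\frac12\|Ax-b\|^2+\kappa_\lambda(x),\qquad \kappa_\lambda(x):=\sum_{i=1}^n\lambda_i|x|^\downarrow_i. \tag{1}
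$$

Here $\lambda_1\ge\dots\ge\lambda_n\ge0$, $\lambda_1>0$, and $|x|^\downarrow$ lists the magnitudes of the entries of $x$ from largest to smallest. Equal weights give the LASSO. The OSCAR model of Bondell and Reich (2008) corresponds to

$$
\lambda_i=w_1+w_2(n-i),\qquad w_1\ge0,\quad w_2>0. \tag{2}
$$

Building on the LASSO solver of Li et al. (2018), Luo et al. (2018) developed a semismooth Newton-based augmented Lagrangian method (Newt-ALM) for (1). Let $S(b)$ be the solution set. Their rate analysis rests on the error bound

$$
\operatorname{dist}(x,S(b))\le a\,\operatorname{dist}(0,\partial f_b(x))\quad\text{whenever }\operatorname{dist}(0,\partial f_b(x))\le\varepsilon, \tag{3}
$$

and gives the asymptotic factor $a/\sqrt{a^2+\sigma^2}$ for a limiting penalty parameter $\sigma$. Polyhedrality guarantees that (3) holds (Robinson, 1981), but does not tell us the size of $a$. We write $a(b)$ for the infimum of the constants $a$ that satisfy (3) for some $\varepsilon>0$, and set $a(A,\lambda):=\sup_b a(b)$.

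Much is known about such constants in other settings. Peña et al. (2021) characterize general Hoffman constants. Berk et al. (2023) bound the sensitivity of the LASSO, and Chaudhry et al. (2026) give explicit Hoffman bounds for the LASSO, the adaptive LASSO and the elastic net. Local rates for partly smooth penalties are determined by the design on the active subspace (Liang et al., 2017), and Schneider and Tardivel (2022) characterize the patterns that SLOPE solutions can have. We know of no earlier result that determines the growth of $a(A,\lambda)$ for sorted penalties on a class of singular designs.

One would expect block diagonal designs with a few types of small blocks to be easy. Their nonzero singular values lie in a fixed finite set, and the LASSO splits into problems of constant size. We show that the rate of Newt-ALM admits no polynomial bound even here. For example, take $\lfloor cn\rfloor$ copies of

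$$
A_0=\begin{pmatrix}1&0&t\\0&1&t\end{pmatrix},\qquad t>0, \tag{4}
$$

with $c=c(t)$ small, and complete the design by an identity block. Use the ratio $w_1/w_2=\sqrt n$ from the benchmark tests of Luo et al. (2018). Then $a(A,\lambda)=\Theta(n^2)$ for $t=1$, whereas $a(A,\lambda)=2^{\Omega(n)}$ for every other $t$. In particular, normalizing the columns changes the modulus from quadratic to exponential.

Theorem 5 classifies all blocks with pairwise linearly independent columns in this way. Under its assumptions, the modulus is polynomial exactly when the projector onto the null space is itself one of the generalized Jacobians used in Newt-ALM. For other explicit blocks and all weights (2), Theorem 9 gives an exponential bound that survives Gaussian noise, and Theorem 11 encodes linear programs in the response alone.

Several ingredients have precedents. Ill-conditioning through repeated doubling is folklore (see Ding et al., 2022, Section 1.1). Folding constructions go back to Klee and Minty (1972) and give exponentially long regularization paths on specially coupled data (Gärtner et al., 2012; Mairal and Yu, 2012). Iterated tent maps appear in Telgarsky (2016) and, in polyhedral form, in Beach et al. (2022). Our count of their pieces adapts an idea of Lasota and Yorke (1973). The last reduction is in the spirit of Itai (1978), De Loera and Onn (2006) and Ding et al. (2022). In those reductions the couplings are part of the input. Here the design is fixed, the blocks are uncoupled, and the penalty is permutation invariant, so the couplings have to be created by the choice of $b$.

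Section 2 relates the modulus to the generalized Jacobian and to the iterates of Newt-ALM. Section 3 proves the trichotomy, and Section 4 contains the two results on OSCAR. Section 5 discusses their scope. The upper bounds are proved in Appendix A.

## 2. The generalized Jacobian and the error bound modulus

A *cluster subspace* is a subspace spanned by vectors in $\{0,\pm1\}^n$ with disjoint supports. The *pattern* of $x$ consists of its signs and the ordering of its magnitudes, including ties. Its *clusters* are the level sets of $|x|$ at positive levels. The restrictions of $\operatorname{sign}(x)$ to the clusters span a cluster subspace $L(x)$.

The generalized Jacobians $M$ of $\operatorname{Prox}_{\kappa_\lambda}$ in Luo et al. (2018, equation (7)) are exactly the orthogonal projectors onto cluster subspaces, and the Newton matrices are $I+\sigma AMA^\top$. If $M$ projects onto $L$, define

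$$
\beta(A,L):=\max_{v\in L,\ Av\ne0}\frac{\operatorname{dist}(v,L\cap\ker A)^2}{\|Av\|^2}.
$$

This is the reciprocal of the least positive eigenvalue of $AMA^\top$. We set $\beta(A,L)=0$ if $AL=\{0\}$. The following theorem is proved in Appendix A.

**Theorem 1 (Upper bounds)** *Let $A\neq0$. Then $a(A,\lambda)\le\max_L\beta(A,L)$, where $L$ ranges over cluster subspaces. For equal weights it suffices to take coordinate subspaces. Moreover:*

*(a) If $\ker A$ is a cluster subspace, then $a(A,\lambda)\le9n^2/s^2$, where $s$ is the least positive singular value of $A$.*

*(b) If $D>0$ and $DA$ has integer entries, then $a(A,\lambda)\le D^2n(1+D^2\|A\|^2)^n$.*

For lower bounds we use the usual restricted injectivity and nondegeneracy conditions. Call $(\bar x,r)$, with $\bar x\ne0$, a *regular pair* if $A$ is injective on $L(\bar x)$ and

$$
A^\top r+\zeta\in\partial\kappa_\lambda(\bar x)\quad\text{for all sufficiently small }\zeta\perp L(\bar x). \tag{5}
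$$

The set $\partial\kappa_\lambda(\bar x)$ is the convex hull of the signed permutations of $\lambda$ that maximize the inner product with $\bar x$. Hence regularity depends on $\bar x$ only through its pattern.

We say that a vector *fits* a list of $k$ weights if their sums agree and, for each $1\le j<k$, its $j$ largest entries have a strictly smaller sum than the $j$ largest weights. By Rado (1952), the corresponding weak inequalities describe the convex hull of the permutations of the weights. Therefore (5) holds if $\bar x$ has no zero entry and, on every cluster, the numbers $\operatorname{sign}(\bar x_i)(A^\top r)_i$ fit the weights at the ranks occupied by that cluster.

**Lemma 2** *If $(\bar x,r)$ is regular and $b=A\bar x+r$, then $S(b)=\{\bar x\}$ and $a(b)\ge\beta(A,L(\bar x))$.*

**Proof.** Put $L=L(\bar x)$ and $\beta=\beta(A,L)$, and let $M$ project onto $L$. By (5), there is an $\epsilon>0$ such that

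$$
f_b(\bar x+d)-f_b(\bar x)\ge\tfrac12\|Ad\|^2+\epsilon\operatorname{dist}(d,L)\quad\text{for all }d.
$$

The right side is positive for $d\ne0$, which proves uniqueness. Take $0\neq v\in L$ with $MA^\top Av=v/\beta$. For small $t$, the point $\bar x+tv$ has the pattern of $\bar x$. Choosing $\zeta=-t(I-M)A^\top Av$ in (5) gives $tv/\beta\in\partial f_b(\bar x+tv)$. Hence $a(b)\ge\beta$. ∎

An outer iteration of Newt-ALM, with the stopping criterion (A) of Luo et al. (2018), produces $y^{j+1}$ and $x^{j+1}$ such that

$$
x^{j+1}=\operatorname{Prox}_{\sigma_j\kappa_\lambda}(x^j-\sigma_jA^\top y^{j+1}),\qquad \|y^{j+1}+b-Ax^{j+1}\|\le\epsilon_j/\sqrt{\sigma_j}, \tag{6}
$$

where $\sum_j\epsilon_j<\infty$. Throughout, $x^0$, $\{\sigma_j\}$ and $\{\epsilon_j\}$ are prescribed independently of $b$. The inner solver is arbitrary. Put

$$
\Sigma_k:=\sum_{j<k}\sigma_j,\qquad \bar\epsilon:=\Big(\tfrac12\sum_j\epsilon_j^2\Big)^{1/2},
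$$

and let $X^k(b)$ be the iterate obtained with exact inner solves. It is the $k$th proximal point iterate for $f_b$ (Rockafellar, 1976).

**Lemma 3** *The map $X^k$ is Lipschitz with constant $\sqrt{\Sigma_k/2}$, and every run of (6) satisfies $\|x^k-X^k(b)\|\le\bar\epsilon$.*

**Proof.** Consider two exact proximal steps with parameter $\sigma$. Let $d$, $d^+$ and $e$ be the differences of their starting points, end points and responses. Monotonicity of $\partial\kappa_\lambda$ gives

$$
\langle d-d^+,d^+\rangle\ge\sigma\langle Ad^+-e,Ad^+\rangle\ge-\sigma\|e\|^2/4.
$$

Thus $\|d^+\|^2\le\|d\|^2+\sigma\|e\|^2/2$, and summation proves the first claim. Step (6) is the exact proximal step for the response $Ax^{j+1}-y^{j+1}$, which lies within $\epsilon_j/\sqrt{\sigma_j}$ of $b$. The same inequality therefore proves the second claim. ∎

A large $\beta$ thus slows the iteration itself, from any starting point.

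**Proposition 4** *Let $(\bar x,r)$ be regular and let $\Sigma_k\le\beta(A,L(\bar x))/2$. Then there is a response with a unique solution $x^*\neq0$ for which every run of (6) satisfies $\|x^k-x^*\|\ge\|x^*\|/(32n^{3/2})$.*

**Proof.** Take $Z>8\bar\epsilon$. Without changing the pattern, give the clusters of $\bar x$ the magnitudes $3Z,6Z,\dots$. Let $v\in L(\bar x)$ attain $\beta$, with $\|v\|=Z$. Then $\bar x+v$ has the same pattern, so $\bar x$ and $\bar x+v$ are the unique solutions for $b=A\bar x+r$ and $b+Av$. Both have norm at most $4n^{3/2}Z$. By Lemma 3, $\|X^k(b)-X^k(b+Av)\|\le Z/2$. For one of the two responses the exact error is therefore at least $Z/4$, and the inexact error is at least $Z/8$. ∎

## 3. A trichotomy for repeated blocks

### 3.1 The main theorem

Consider a family of strictly decreasing weight vectors, one for each $n$. We call it *spread* if for every $R>1$ there is a $D>0$ with the following property. For all large $n$ there is a $\tau>0$ such that each closed subinterval of $[\tau,R\tau]$ of length $D\tau/n$ contains a weight.

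The OSCAR weights with $w_1/w_2=o(n)$ are spread: take $\tau=\lambda_1/R$ and $D=2R$. So are the weights $\lambda_i=h(i/n)$ whenever $h\ge0$ is continuously differentiable on $(0,1]$, $h'<0$ and $h(0+)=\infty$: take $\tau=h(1/2)$. This covers the Benjamini–Hochberg weights $\Phi^{-1}(1-\alpha i/(2n))$ for every fixed $\alpha\in(0,1)$.

**Theorem 5 (Trichotomy)** *Let $A_0$ be a real matrix with $q\ge2$ pairwise linearly independent columns, and let the weights be spread. There is a $c_0>0$ such that, for each fixed $c\in(0,c_0]$, the design*

$$
A=\operatorname{Diag}(\underbrace{A_0,\dots,A_0}_{N=\lfloor cn\rfloor},\,I_{n-qN})
$$

*satisfies the following as $n\to\infty$.*

*(i) If $\ker A_0=\{0\}$, then $a(A,\lambda)=O(1)$.*

*(ii) If $\ker A_0$ is a nonzero cluster subspace, then $a(A,\lambda)=\Theta(n^2)$.*

*(iii) Otherwise $a(A,\lambda)=2^{\Omega(n)}$. If $A_0$ is also rational, then $a(A,\lambda)=2^{\Theta(n)}$.*

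*The lower bounds in (ii) and (iii) hold for $\beta(A,L(\bar x))$ at a regular pair, so Proposition 4 applies. In all three cases the LASSO modulus on $A$ is $O(1)$.*

The main difficulty is to make an ill-conditioned cluster subspace occur at a solution. By (5), every cluster imposes an exact equation on the given weights, and the vector satisfying these equations must lie in the row space of $A$. We first place the clusters approximately, and then round in a way that prevents errors from accumulating.

### 3.2 A network of blocks

Assume that $K:=\ker A_0\ne\{0\}$, and let $W:=K^\perp$ be the row space. For a column basis $B\subset\{1,\dots,q\}$, write

$$
K=\{u:u_B=Tu_{B^c}\}.
$$

The restriction $\xi\mapsto\xi_B$ is a bijection from $W$ onto $\mathbb R^B$. We may change the signs of columns of $A_0$, since $\kappa_\lambda$ is invariant under sign changes.

**Lemma 6** *After such sign changes, there are a basis $B$, a number $d\in\{1,2\}$, and tuples $P=(i_1,\dots,i_d)$ in $B^c$ and $Q=(o_1,\dots,o_d)$ in $B$, each with distinct entries, for which one of the following holds.*

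*(a) $T_{o_1i_1}\ge1$, and $T_{QP}$ has a real eigenvalue $\gamma>1$.*

*(b) $K$ is a cluster subspace, $d=1$, and $T_{o_1i_1}=1$.*

**Proof.** Start with any basis. If $T_{oi}\notin\{0,\pm1\}$, exchanging $o$ and $i$ replaces this entry by its reciprocal. One of the two bases then gives (a) with $d=1$.

Suppose that all entries of $T$ are $0$ or $\pm1$. The columns of $T$ are nonzero and pairwise independent, because those of $A_0$ are. If no row of $T$ has two nonzero entries, then (b) holds. Otherwise some row has nonzero entries in two columns, and another row completes these to a nonsingular $2\times2$ submatrix. After reordering and sign changes, the submatrix is

$$
\begin{pmatrix}1&1\\1&0\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

Both give (a). ∎

Let $J=\lfloor N/6\rfloor$. We arrange the copies of $A_0$ into *nodes*. There are $J$ *amplifiers*, and between amplifiers $j$ and $j+1$ there are $d$ *wires* $(j,1),\dots,(j,d)$. Each of these nodes consists of two copies of $A_0$, which are treated identically. Every remaining copy is an *idle* node.

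A *slot* is a node together with an index in $\{1,\dots,q\}$. For each wire $(j,l)$ we make two *links*:

- slot $o_l$ of amplifier $j$ is linked to slot $i_1$ of the wire;
- slot $o_1$ of the wire is linked to slot $i_l$ of amplifier $j+1$.

An unlinked slot of an amplifier or wire is *free* if its index lies in $B$. All other unlinked slots, including those of idle nodes, are *grounded*.

The coordinates are pairwise independent linear forms on $W$. Fix a generic two-dimensional subspace $W_2\subseteq W$, on which they remain so. On $W_2$ we have

$$
\xi_k=\alpha_k\xi_{i_1}+\alpha_k'\xi_{o_1},
$$

where the pairs $(\alpha_k,\alpha_k')$ are pairwise independent. In particular, $\alpha'_k\ne0$ for $k\ne i_1$.

**Lemma 7** *There are constants $\eta,C_1,c_1>0$, depending only on $A_0$, with the following property. If $0<\Delta\le c_1/N$, each node can be given a target vector in $W_2$ such that linked slots have equal targets, all targets have magnitude in $[\eta,C_1]$, and the magnitudes at any two distinct slots not linked to each other differ by at least $\Delta$.*

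**Proof.** Process the amplifiers in order, and then the idle nodes. At each step choose the new vector $\zeta$ in the unit disk of $W_2$. When the node is amplifier $j+1$, the links determine the vector of each wire $(j,l)$. If $\theta_l$ is the target at slot $o_l$ of amplifier $j$, the new values are

$$
\zeta_k\quad(1\le k\le q),\qquad \alpha_k\theta_l+\alpha_k'\zeta_{i_l}\quad(k\ne i_1,o_1;\ l\le d).
$$

For the first amplifier and the idle nodes, only the first list occurs. All these values are bounded by a constant $C_1$. Each is affine in $\zeta$, with a nonzero linear part from a fixed finite list.

The sum or difference of two new values also has its linear part in a fixed finite list. If that part vanishes, both values are entries $k\ne k'$ of the same wire, counting $\zeta_{i_l}$ as its entry $o_1$. Then $\alpha'_k\pm\alpha'_{k'}=0$, which forces $\alpha_k\pm\alpha_{k'}\ne0$. The sum or difference is thus the constant $(\alpha_k\pm\alpha_{k'})\theta_l$. Since $|\theta_l|\ge\eta$, its magnitude is at least $\Delta$ when $c_1$ is small relative to $\eta$.

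Every other requirement excludes a strip from the disk. The lower bound $\eta$ excludes area $O(\eta)$. Separation from the $O(N)$ old and new magnitudes excludes area $O(N\Delta)$. Choosing first $\eta$ and then $c_1$ small leaves an admissible $\zeta$. ∎

### 3.3 Matching the weights

Rescaling $\lambda$ and $r$ by the same positive factor preserves regularity. Apply the spreading condition with $R=4C_1/\eta$, and rescale so that $\tau=\eta/2$. Every closed subinterval of $[\eta/2,2C_1]$ of length $\delta:=D\eta/(2n)$ then contains a weight. From now on $n$ is large.

Let $\bar\lambda_l:=(\lambda_l+\lambda_{l+1})/2$ denote the *midpoints*. The pair $(\bar\lambda_l,\bar\lambda_l)$ fits $(\lambda_l,\lambda_{l+1})$, and each $\theta\in[3\eta/4,3C_1/2]$ is within $\delta$ of a midpoint.

For such a $\theta$, choose $l$ with $\bar\lambda_{l+2}<\theta<\bar\lambda_l$, and define its *partner*

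$$
\theta^*:=\bar\lambda_l+\bar\lambda_{l+2}-\theta.
$$

The partner lies in the same open interval, so $|\theta-\theta^*|\le2\delta$. Moreover,

$$
(\theta,\theta,\theta^*,\theta^*)\ \text{ fits }\ (\lambda_l,\lambda_{l+1},\lambda_{l+2},\lambda_{l+3}). \tag{7}
$$

Indeed, the sums agree, the largest entry is below $\bar\lambda_l$, and the smallest is above $\lambda_{l+3}$. All four weights are within $3\delta$ of $\theta$. For negative numbers, put $(-\theta)^*:=-\theta^*$.

**Lemma 8** *There is a constant $C_3$, depending only on $A_0$, such that each node can be given a vector in $W$ within $C_3\delta$ of its target, entrywise, with two properties. The magnitude at each free slot is a midpoint. In each link, the value at the earlier node is the partner of the value at the later node.*

**Proof.** Let $C_2\ge1$ satisfy $\|\xi\|_\infty\le C_2\|\xi_B\|_\infty$ on $W$. Idle nodes keep their targets. Process the other nodes from last to first. When a node is reached, its linked slots in $B$ already have prescribed values.

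For an amplifier, give each free slot the signed midpoint nearest to its target, and extend these values from $B$ to a vector in $W$.

For a wire, first let $\xi'\in W_2$ have the prescribed value at $o_1$ and the original target at $i_1$. Give each free slot $k$ the signed midpoint nearest to $\xi'_k$, keep the prescribed value at $o_1$, and extend to $W$. The result is within $C_2\delta$ of $\xi'$. In particular, its error at $i_1$ is at most $C_2\delta$, whatever the error at $o_1$ was.

It follows that each amplifier has error at most $(C_2+2)\delta$ on $B$, and at most $C_2(C_2+2)\delta$ everywhere. The prescribed value at $o_1$ of each preceding wire then has error $O(\delta)$, and so does that whole wire. These bounds do not depend on the position of the node. By induction, all magnitudes stay in $[3\eta/4,3C_1/2]$, so every step is well defined. ∎

### 3.4 Proof of Theorem 5

The nonzero singular values of $A$ belong to a fixed finite set. The same is true of all its column submatrices, because they are block diagonal with finitely many types of blocks. Theorem 1 therefore gives all the upper bounds, including the one for the LASSO.

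For the lower bounds, take $\Delta=(2C_3+7)\delta$. The requirements $N\Delta\le c_1$ and $qN\le n$ hold when $c_0$ is small. Give each column of a copy of $A_0$ the value of its slot from Lemma 8, and form clusters as follows.

- The two columns of a free slot form a cluster. It is assigned the two weights that define its midpoint.
- The four columns of a link form a cluster. It is assigned the weights in (7).
- The one or two columns of a grounded slot with value $\theta$ are completed by identity columns to a cluster with values $(\theta,\theta,\theta^*,\theta^*)$. It is also assigned the weights in (7).

The weights assigned to a cluster are within $(C_3+3)\delta$ of its target magnitude. By Lemma 7, different clusters receive disjoint intervals of indices. Their sizes therefore total at most $n$, so there are enough identity columns. Match the unused identity columns with the unused weights, as singleton clusters whose values are those weights.

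The resulting vector of values lies in the row space of $A$, so it equals $A^\top r$ for some $r$. Let $\bar x$ be constant on each cluster, with the sign of that cluster's values (positive on the singletons). Give the clusters distinct positive magnitudes in the order of their assigned weights. Then (5) holds, and $L(\bar x)$ consists of the vectors that are constant on the clusters.

Suppose that $v\in L(\bar x)$ and $Av=0$. Then $v$ vanishes on the identity columns, and hence on all grounded slots. On the first amplifier, $v$ lies in $K$ and vanishes on $B^c$, so it vanishes entirely. The links propagate this conclusion through all wires and amplifiers. Thus $(\bar x,r)$ is regular.

In case (a) of Lemma 6, let $w$ be a unit eigenvector of $T_{QP}$ for $\gamma$. Put $v_P=w$ at the first amplifier and $v=0$ at all other grounded slots. Extend $v$ forward, using $v_B=Tv_{B^c}$ at each node and constancy on clusters. Amplifier $j$ then has

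$$
v_P=(\gamma T_{o_1i_1})^{j-1}w.
$$

Only the identity columns attached to the first amplifier contribute to $Av$, so $\|Av\|^2=2$. Hence $\beta(A,L(\bar x))\ge\gamma^{2J-2}=2^{\Omega(n)}$.

In case (b), the amplifiers and wires form a path of $2J-1$ nodes. Let $u\in K$ have $u_{i_1}=1$ and vanish elsewhere on $B^c$, so that $u_{o_1}=1$. Give the $j$th node the vector $ju$, with its entry $i_1$ lowered to $j-1$. Put zero on all idle and identity columns. This defines $v\in L(\bar x)$ with $\|Av\|^2=O(J)$ and $\|v\|^2\ge\sum_{j<2J}j^2$. Hence $\beta(A,L(\bar x))=\Omega(n^2)$.

Either case gives the lower bound in (ii). In (iii), only case (a) is possible. Lemma 2 completes the proof. ∎

## 4. Results on the OSCAR model

In this section the weights are those in (2), with no restriction on $w_1/w_2$.

### 4.1 An exponential bound under Gaussian noise

Theorem 5 leaves open the possibility that noise always removes the bad responses. We now rule this out.

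Let $N\ge2$ be even, $n_0=7N+3$ and $n=3n_0$. Name the coordinates of $z\in\mathbb R^{n_0}$, in order, by the groups

$$
(p_1,g_0,p_1'),\ \dots,\ (p_N,g_{N-1},p_N'),\quad (g_N),\quad (h_0',h_1),\ \dots,\ (h_{2N}',h_{2N+1}). \tag{8}
$$

Let the rows of $G$ be the following linear forms, where $p_j:=0$ for $j\le0$.

| Row label | Linear form | Range |
|---|---|---|
| $0$ | $g_0$ | |
| $1j$ | $p_j+p_j'$ | $1\le j\le N$ |
| $2j$ | $2g_j-3p_j$ | $1\le j\le N$ |
| $3j$ | $4h_j-h_j'-p_{j-N}$ | $1\le j\le2N$ |
| $4$ | $h_0'$ | |
| $5$ | $h_{2N+1}$ | |

For $x=(x',z,x'')\in\mathbb R^{3n_0}$, take the design

$$
A=\begin{pmatrix}0&G&0\\2I&I&0\\0&I&2I\end{pmatrix}. \tag{9}
$$

The matrix $G$ separates over the sets $\{p_j,p_j',g_j,h_{N+j},h_{N+j}'\}$ and $\{h_j,h_j'\}$, $1\le j\le N$, and three single coordinates. Up to permutations, $A$ is therefore block diagonal with three types of blocks, each having at most 15 columns. By Theorem 1, its LASSO modulus is $O(1)$.

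**Theorem 9 (Gaussian noise)** *Let $A$ be the design (9), let $\nu>0$, and let $Z\ge10(\lambda_1+\nu\sqrt n)$. Put $\pi_N:=(1+4w_2/\nu)2^{-N}$. There is a signal $x^\natural$ with $\|x^\natural\|_\infty\le10nZ$ such that the following hold for $b=Ax^\natural+e$, where $e\sim\mathcal N(0,\nu^2I)$.*

*(a) With probability at least $1-\pi_N$, the OSCAR solution is unique, has norm at most $11n^{3/2}Z$, and $a(b)\ge(9/4)^N$.*

*(b) For every $t>0$ and every map $F:\mathbb R^m\to\mathbb R^n$ with Lipschitz constant at most $\frac12(3/2)^N$,*

$$
\Pr\{\operatorname{dist}(F(b),S(b))\le tZ\}\le\pi_N+32t+2t\,\frac Z\nu\Big(\frac89\Big)^{N/2}. \tag{10}
$$

*(c) If $\Sigma_k\le\frac12(9/4)^N$, then the right side of (10) also bounds the probability that the iterates (6) satisfy $\min_{j\le k}\operatorname{dist}(x^j,S(b))\le tZ-\bar\epsilon$.*

**Remark 10** *Fix $w_1,w_2,\nu$ and $\bar\epsilon$, and take $Z=n^2$ and $t=1/n$. With probability $1-O(1/n)$, the relative error of Newt-ALM stays $\Omega(n^{-5/2})$ until $\Sigma_k$ exceeds $\frac12(9/4)^N$. Bounded penalty parameters thus require $2^{\Omega(n)}$ outer iterations to go below this error, and geometrically increasing ones require $\Omega(n)$.*

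**Proof of Theorem 9.** Regard each coordinate of $x'$ and $x''$ as a group, in addition to the groups in (8). Let $\ell\in\mathbb R^n$ equal $10kZ$ on the $k$th group counted from the end. Obtain $x^\natural$ from $\ell$ by subtracting $Z$ at $g_1,\dots,g_N$ and $2Z$ at $h_0'$. For each $s\in\{\pm1\}^N$ we construct a candidate regular pair.

*Step 1: the residual.* Put $\mu_j=4^{-j}w_2$ and $\omega=\mu_N$. Define $t_{N+1}=0$ and

$$
t_j=\mu_{N+j}+\tfrac32s_{j+1}t_{j+1},\qquad j=N,\dots,1,
$$

with $s_{N+1}:=1$. Since $\sum_{l\ge1}(3/8)^l=3/5$, we have $\frac25\mu_{N+j}\le t_j\le\frac85\mu_{N+j}$. Hence $0<t_j<\omega$. Index $\rho$ by the rows of $G$, and set

$$
\rho_0=s_1t_1,\quad \rho_{1j}=\tfrac{1-s_j}2t_j,\quad \rho_{2j}=\tfrac12s_{j+1}t_{j+1},\quad \rho_{3j}=\mu_j,\quad \rho_4=-\mu_0,\quad \rho_5=\mu_{2N}.
$$

Let

$$
r(s):=\Big(\rho,\ \tfrac12(\lambda_i)_{i\le n_0},\ \tfrac12(\lambda_{2n_0+i})_{i\le n_0}\Big).
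$$

Then $\|r(s)\|_\infty\le\lambda_1$. The weights form an arithmetic progression, so $A^\top r(s)=\lambda+(0,G^\top\rho,0)$. Direct multiplication shows that $G^\top\rho$ equals

$$
\begin{cases}
(-t_j,t_j,0)&\text{on }(p_j,g_{j-1},p_j')\text{ if }s_j=1,\\
(0,-t_j,t_j)&\text{on }(p_j,g_{j-1},p_j')\text{ if }s_j=-1,\\
0&\text{on }g_N,\\
(-\mu_j,\mu_j)&\text{on }(h_j',h_{j+1}),\quad 0\le j\le2N.
\end{cases} \tag{11}
$$

*Step 2: the solution.* Put $\tilde e=e-r(s)$. From now on, the names in (8) denote entries of $x-\ell$. Define $x$ by $Ax=b-r(s)$ and the ties

$$
h_j'=h_{j+1}\ \ (1\le j\le2N),\qquad g_{j-1}=\begin{cases}p_j,&s_j=1,\\p_j',&s_j=-1,\end{cases}\quad(1\le j\le N). \tag{12}
$$

This system has exactly one solution for every right side. Indeed, $g_0=\tilde e_0$ and

$$
g_j=\tfrac32s_j\big(g_{j-1}-\tfrac12\tilde e_{1j}\big)-Z+\tfrac34\tilde e_{1j}+\tfrac12\tilde e_{2j}. \tag{13}
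$$

These values determine $p_j$ and $p_j'$. The $h_j$ follow by backward recursion, and the remaining rows determine $h_0'$, $x'$ and $x''$.

Suppose that $\|e\|_\infty\le\nu\sqrt n$, so that $\|\tilde e\|_\infty\le Z/10$, and that

$$
s_j\big(g_{j-1}-\tfrac12\tilde e_{1j}\big)>0,\qquad 1\le j\le N. \tag{14}
$$

The left side of (14) equals $(p_j-p_j')/2$, so $p_j>p_j'$. Induction in (13) gives $|g_j|\le1.5Z$. It follows that $|p_j|,|p_j'|\le1.6Z$, $|h_j|\le Z$ and $-2.1Z\le h_0'\le-1.9Z$. The last two block rows of (9) then give $\|x-\ell\|_\infty\le3Z$.

Thus $x$ is positive, and its only ties are (12). Its entries are in nonincreasing order, except that $h_0'$ and $h_1$ are exchanged. By (11), $A^\top r(s)$ exchanges the two weights at this pair, because $\mu_0=w_2$. At each tied pair it transfers an amount in $(0,w_2)$ from the larger weight to the smaller, and so fits these weights. Hence $(x,r(s))$ is regular.

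Let $v$ satisfy (12), with $Av$ equal to the unit vector of row $0$. By (13), its entry $g_N$ has magnitude $(3/2)^N$. Lemma 2 now gives $S(b)=\{x\}$ and $a(b)\ge(9/4)^N$.

*Step 3: the signs.* Condition on all noise coordinates except $\theta:=e_0$. Define $\hat g_0=\theta$ and $\hat g_j=\phi_j(\hat g_{j-1})$, where

$$
\phi_j(g):=\tfrac32\big|g-\tfrac12e_{1j}\big|-Z+\tfrac34e_{1j}+\tfrac12e_{2j}.
$$

Call $\theta$ a breakpoint if $\hat g_{j-1}=e_{1j}/2$ for some $j\le N$. There are fewer than $2^N$ breakpoints. On each interval between them, the signs $s_j:=\operatorname{sign}(\hat g_{j-1}-e_{1j}/2)$ are constant, and $\hat g_j$ has slope $\pm(3/2)^j$.

Use these signs in Steps 1 and 2. The vectors $\tilde e$ and $e$ differ by at most $\omega$ in rows $0$, $1j$ and $2j$. Hence $|g_0-\hat g_0|\le\omega$ and

$$
|g_j-\hat g_j|\le\tfrac32|g_{j-1}-\hat g_{j-1}|+2\omega,\qquad\text{so}\qquad |g_j-\hat g_j|\le\big(5(\tfrac32)^j-4\big)\omega.
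$$

If $\theta$ is farther than $5\omega$ from all breakpoints, then $|\hat g_{j-1}-e_{1j}/2|>5\omega(3/2)^{j-1}$, and (14) follows.

Let $\mathcal E$ be the event that this distance condition holds and $\|e\|_\infty\le\nu\sqrt n$. Its complement has probability at most

$$
\frac{2^N\cdot10\omega}{\nu\sqrt{2\pi}}+2n\exp(-n/2)\le\pi_N.
$$

This proves (a).

*Step 4: counting intervals.* Assume that the conditioned noise coordinates have magnitude at most $\nu\sqrt n\le Z/10$. Each map $\phi_{j+2}\circ\phi_{j+1}$ has three kinks, spaced by at least $\frac23(1-0.175)Z>Z/2$. It therefore cuts an interval of length $l$ into at most $2+2l/Z$ parts.

Let $k_j$ be the number of parts into which the first $j$ maps cut a bounded interval $\mathcal I$ of values of $\theta$. The images of these parts under $\hat g_j$ have total length $(3/2)^j|\mathcal I|$. Therefore $k_{j+2}\le2k_j+2(3/2)^j|\mathcal I|/Z$. Starting from $k_0=1$, we obtain

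$$
(2/3)^Nk_N\le(8/9)^{N/2}+8|\mathcal I|/Z. \tag{15}
$$

Within each part, $\mathcal E$ holds on a possibly empty subinterval. There $r(s)$ is constant, so the entry $g_N$ of the solution has slope $\pm(3/2)^N$. Its difference from the same entry of $F(b)$ is monotone and changes at a rate of at least $\frac12(3/2)^N$. This difference has magnitude at most $tZ$ on a set of length at most $4tZ(2/3)^N$.

By (15), the values $\theta\in\mathcal I$ for which both $\mathcal E$ and the event in (10) occur have measure at most

$$
4tZ(8/9)^{N/2}+32t|\mathcal I|.
$$

Apply this bound to the superlevel intervals of the density of $\theta$, and integrate over the levels from $0$ to $1/(\nu\sqrt{2\pi})$. The lengths of these intervals integrate to one. Adding $\pi_N$ proves (b).

Finally, exact proximal steps do not increase the distance to $S(b)$. By Lemma 3, the event in (c) implies $\operatorname{dist}(X^k(b),S(b))\le tZ$, and (b) applies with $F=X^k$. ∎

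### 4.2 Linear programs on a fixed design

Our last result applies to all algorithms. Let $A=\operatorname{Diag}(A_1,\dots,A_1)$ have $N$ blocks, so that $n=6N$, where

$$
A_1=\begin{pmatrix}1&-1&0&0&0&0\\0&0&1&-1&0&0\\0&0&0&0&1&-1\\1&1&1&1&1&1\end{pmatrix}. \tag{16}
$$

The rows of $A$ are orthogonal and its columns have equal norms.

**Theorem 11 (Universality)** *Let $H\in\mathbb Z_+^{J\times d}$ have all row sums equal to three and no zero column, and let*

$$
\mathcal P=\{z\in[-1,1]^d:Hz=h\}.
$$

*For $N=J+d$, one can compute a response $b$ and a number $f_0$ in $O(N)$ operations such that $\min f_b\ge f_0$, with equality exactly when $\mathcal P\ne\emptyset$. In that case $S(b)$ is affinely isomorphic to $\mathcal P$. From any $x$ with $f_b(x)\le f_0+\epsilon$, one obtains in $O(N)$ operations a point $z\in[-1,1]^d$ with*

$$
\|Hz-h\|_\infty=O\big(N(\sqrt\epsilon+\epsilon/w_2)\big).
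$$

**Proof.** Each block has three pairs of columns, given by its first three rows. Use one block for each row of $H$, and label its pairs by the three variables in that row, with repetitions. Use one further block for each $i\le d$, with all three pairs labeled $0_i$.

Number the pairs $(x_k,x_k')$, $1\le k\le3N$, so that equal labels are consecutive and the labels appear in the order $z_1,0_1,\dots,z_d,0_d$. Let $\delta_k$ take the values $2d,2d-1,\dots,1$ on these successive labels. Choose $b^\circ$ so that $Ax=b^\circ$ holds exactly when

$$
x_k=2d+1+t_k+\delta_k,\qquad x_k'=2d+1+t_k-\delta_k,
$$

for some $t$ whose sum is $h_j$ on the block of row $j$ and zero on each further block.

Let $\xi$ equal $(\lambda_k,\lambda_{n+1-k})$ on the $k$th pair. By (2), all pairs have the same sum, so $\xi=A^\top r$ for some $r$. Put $b=b^\circ+r$ and $f_0=\frac12\|r\|^2+\langle r,b^\circ\rangle$. With $y=(x_1,\dots,x_{3N},x_{3N}',\dots,x_1')$, we have

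$$
f_b(x)-f_0=\tfrac12\|Ax-b^\circ\|^2+w_1\sum_i(|y_i|-y_i)+w_2\sum_{i<j}\big(\max\{|y_i|,|y_j|\}-y_i\big). \tag{17}
$$

Every term is nonnegative. If (17) vanishes, then $Ax=b^\circ$ and $y$ is nonincreasing, which means that

$$
|t_k-t_{k+1}|\le\delta_k-\delta_{k+1}\quad\text{for all }k<3N. \tag{18}
$$

Hence $t$ is constant on each label and zero on the labels $0_i$, and its values on the labels $z_i$ form a point of $\mathcal P$. Conversely, each point of $\mathcal P$ gives a nonnegative, nonincreasing $y$ with $Ax=b^\circ$, for which (17) vanishes.

Now let (17) be at most $\epsilon$, and define $t_k=(x_k+x_k')/2-2d-1$. The block sums and the inequalities (18) hold up to $O(\sqrt\epsilon+\epsilon/w_2)$. Within a label these errors accumulate over at most $3N$ pairs. Taking one value $t_k$ for each variable and clipping it to $[-1,1]$ gives the required $z$. ∎

**Corollary 12** *Let $w_1=w_2=1$. Every nonempty rational polytope is affinely isomorphic to an OSCAR solution set for the design (16), for some $N$.*

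*Suppose moreover that OSCAR on these designs can be solved to objective accuracy $\epsilon$ in time $n^\alpha\operatorname{polylog}(n,\|b\|,1/\epsilon)$, where $\alpha\ge1$. Then any feasible system $\hat Hz=\hat h$, $z\in[-1,1]^d$, with no zero row or column and with $s$ nonzero integer coefficients bounded by $U$, can be solved to residual $\epsilon$ in time $s^\alpha\operatorname{polylog}(s,U,1/\epsilon)$.*

**Proof.** Adding slack variables and rescaling brings every rational polytope to the stated form. Divide the equations by the least power of two exceeding $sU$, and expand the coefficients in binary. Each left side becomes a signed sum of terms $2^{-l}z_i$, all of whose partial sums lie in $[-1,1]$.

These sums can be computed by equations with three terms. The equation $z_0+z_0+z_0=0$ creates a zero. The equations $z+z'+z_0=0$, $z+z'+z'=0$ and $z+z'+z''=0$ perform negation, and halving and addition up to sign. An equation $z+z_0+z_0=\text{constant}$ imposes a right side.

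The new system has $O(s\log(2sU))$ equations, and its variables are linear functions of the original ones. None of the operations multiplies an input error by more than one in magnitude. A residual in the new system thus gives a residual in the original system that is larger by a factor polynomial in $s$ and $U$. Theorem 11 gives both claims. ∎

## 5. Discussions

The linear rate of Newt-ALM cannot be made polynomial in the dimension by assuming that the design is sparse, has well-conditioned nonzero singular values, or splits into blocks of constant size. For the repeated blocks and spread weights of Theorem 5, a polynomial modulus occurs exactly when the null space is a cluster subspace. Theorem 9 shows that noise in the response does not remove the obstruction in general. Corollary 12 shows that a nearly linear time, high-accuracy solver for the design (16) would give one for linear feasibility problems with polynomially bounded data and variables.

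Our examples have dense solutions with many clusters, and $m$ is proportional to $n$. They are therefore consistent with the fast convergence that Luo et al. (2018) report on problems with sparse solutions. The bounds on the modulus do not depend on any algorithm, whereas Proposition 4 and Theorem 9(c) assume penalty parameters chosen independently of the response. Theorem 5 also uses the identity block to fill the unused ranks. We do not know a classification without that block, or whether every block in case (iii) admits a superpolynomial modulus that survives noise.

## Appendix A.

**Proof of Theorem 1.** Let $\beta=\max_L\beta(A,L)>0$, fix $b$, and write $f=f_b$ and $f^*=\min f$. The patterns partition $\mathbb R^n$ into finitely many relatively open cones $F$. The span $L$ of each cone is a cluster subspace. On the closure of $F$, the function $f$ agrees with a quadratic

$$
q_F(x)=\tfrac12\|Ax-b\|^2+\langle c_F,x\rangle,\qquad x\in L.
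$$

For equal weights we use the partition by signs instead, whose spans are coordinate subspaces. At $x\in F$, every subgradient of $f$ projects onto the gradient $\nabla q_F(x)\in L$. Hence $\|\nabla q_F(x)\|\le\operatorname{dist}(0,\partial f(x))$. There are three cases.

- If the closure of $F$ misses $S(b)$, then $\inf_Ff>f^*$ by coercivity.
- If $q_F$ is unbounded below on $L$, then $\|\nabla q_F\|$ is bounded away from zero.
- Otherwise $\min_Lq_F\le f^*$, and so $f(x)-f^*\le q_F(x)-\min_Lq_F\le\frac\beta2\|\nabla q_F(x)\|^2$ on $F$.

Since there are finitely many cones, there is an $\epsilon_0>0$ such that

$$
f(x)-f^*\le\tfrac\beta2\operatorname{dist}(0,\partial f(x))^2\quad\text{whenever }f(x)<f^*+\epsilon_0. \tag{19}
$$

For a convex function, (19) implies $\operatorname{dist}(x,S(b))\le\sqrt{2\beta(f(x)-f^*)}$ on the same set (Bolte et al., 2017, Theorem 5). Combining the two inequalities gives (3) on that set with $a=\beta$. Outside it, convexity bounds $\operatorname{dist}(0,\partial f(x))$ below by $\epsilon_0/\operatorname{diam}\{f\le f^*+\epsilon_0\}$. Thus $a(b)\le\beta$.

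(a) Let $L$ and $K=\ker A$ be cluster subspaces. Each is defined by equations of the forms $v_j=\pm v_k$ and $v_j=0$. Represent the former by signed edges of a multigraph on $\{1,\dots,n\}$, and the latter by marked vertices.

For $v\in L$, let $e$ be its component orthogonal to $K$. Then $v$ violates an edge equation by at most $|e_j|+|e_k|$, and a vertex equation by at most $|e_j|$. Along a simple path or cycle in a connected component $C$, the violations total at most $2\|e_C\|_1$.

If $C$ contains a marked vertex or a cycle with negative sign product, then $|v_k|\le\|e_C\|_1$ for some $k\in C$. Hence $\|v_C\|_\infty\le3\|e_C\|_1$. Otherwise a sign vector supported on $C$ belongs to $L\cap K$, and $v_C$ is entrywise within $2\|e_C\|_1$ of a multiple of it. Summing squares over the components gives

$$
\operatorname{dist}(v,L\cap K)\le3n\|e\|\le3n\|Av\|/s.
$$

(b) Let the columns of $V$ be disjointly supported sign vectors spanning $L$, with supports $C_i$. The matrix $\Gamma=D^2V^\top A^\top AV$ is positive semidefinite and integral, and we may assume that it is nonzero. The product of its positive eigenvalues is a positive integer. Its least positive eigenvalue is therefore at least $1/\det(I+\Gamma)$. By Hadamard's inequality,

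$$
\det(I+\Gamma)\le\prod_i\big(1+D^2\|A\|^2|C_i|\big)\le(1+D^2\|A\|^2)^n.
$$

Since $\|V\|^2\le n$, it follows that $\beta(A,L)\le D^2n(1+D^2\|A\|^2)^n$. ∎
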